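\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\title{A Three-Inequality Proof of the Reward Theorem\\ for Network Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network auction, an agent chooses a bid and also chooses which neighbors to invite. Xiao, Lin, Khoussainov, and Song proved that an efficient, individually rational, and incentive compatible single-unit auction leaves every agent at least her reward, the amount by which the highest bid would drop without her. We prove this theorem by one chain of three inequalities, each an instance of a definition. The chain needs no preliminary lemma and covers winners and losers together. Its last two steps give the companion theorem for weak incentive compatibility. We also show that no derivation uses fewer incentive and rationality constraints for a losing agent who has a positive reward and bids below the highest bid.
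\end{abstract}

\section{Introduction}

A seller in a social network reaches distant buyers only if nearer buyers pass on the news of the sale. Since these buyers would be inviting their own competitors, they have to be compensated. The VCG mechanism \cite{vickrey,clarke,groves} extends to this setting, but the compensation it pays can exceed the selling price \cite{lee,li17}. The main theorem of Xiao, Lin, Khoussainov, and Song \cite[Theorem~1]{xiao}, which we call the \emph{reward theorem}, says that none of this compensation can be saved. If a single-unit auction is efficient, individually rational (IR), and incentive compatible (IC), then each agent gets at least her VCG utility.

Several arguments for this statement and its relatives are known. Lee \cite{lee} characterized a VCG mechanism with referrals. Takanashi et al.\ \cite{takanashi} computed the difference between an agent's winning and losing payments, and deduced that efficiency, IR, and IC rule out weak budget balance (WBB). Li, Hao, and Zhao \cite{li20} characterized all IR and IC network auctions by five conditions and optimized the payments subject to them. The bounds of the reward theorem can be read from the proofs of their Theorem~4 and Lemma~6. Guo et al.\ \cite{guo} built on that characterization to treat auctions with several items. These characterizations also cover inefficient mechanisms, and they establish much more than the reward theorem needs.

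The simplest earlier proof known to us, and the closest to ours, is that of Xiao et al. They first bound the winner's payment by contradiction. For a loser, they set aside the case of a zero reward and run a second argument by contradiction, which invokes the first at a modified profile. Two ideas in our proof are theirs: to raise a losing bid almost to the highest bid, and to win cheaply by inviting nobody. Adding up incentive constraints along a sequence of types is also a standard technique \cite{rochet,heydenreich}.

\medskip
\noindent\textbf{Contributions.} We work in the single-unit model of \cite{xiao}, with nonnegative real valuations, any network, and any tie-breaking rule.

\smallskip\noindent
1. We prove both parts of the reward theorem by a single chain of three inequalities (Theorem~\ref{th:ic}). The point is that the winner's price never has to be determined as an intermediate step. An agent can drop her neighbors and change her bid in the same deviation, and IR bounds the price of that one report.

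\smallskip\noindent
2. The last two inequalities prove the version for weak incentive compatibility (WIC), which is \cite[Theorem~2]{xiao} (Theorem~\ref{th:wic}). We also shorten the proof that the matching mechanism of \cite{xiao} is WBB, by viewing its rewards as lengths of disjoint intervals (Lemma~\ref{lem:sum}).

\smallskip\noindent
3. For a loser with a positive reward who bids below the highest bid, the chain uses one constraint against overbidding, one against underbidding, and one IR constraint. We prove that every derivation needs a constraint of each kind (Theorem~\ref{th:min}).

\smallskip
Table~\ref{tbl} compares the proofs. The proof of Theorem~\ref{th:ic} uses nothing that comes after it.

\begin{table}[h]
\centering
\caption{Proofs of the bound for a loser as in item 3. Constraints are counted for one value of the error parameter, including those inside intermediate results.}\label{tbl}
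\smallskip
\begin{tabular}{llcc}
\toprule
Proof & Intermediate results & IC & IR\\
\midrule
Li, Hao, and Zhao \cite{li20} & characterization of IR and IC & \multicolumn{2}{c}{not counted}\\
Xiao et al.\ \cite{xiao}, as written & bound on the winner's payment & 3 & 2\\
This paper & none & 2 & 1\\
\midrule
Lower bound (Theorem~\ref{th:min}) & & 2 & 1\\
\bottomrule
\end{tabular}
\end{table}

\section{The Model and Basic Definitions}

A seller $s$ with neighbor set $r_s$ offers one item to a finite set $N$ of agents. The \emph{type} of an agent consists of a valuation in $[0,\infty)$ and the set of neighbors she can invite. She may report any nonnegative bid together with any subset of these neighbors. As in the proofs of \cite{xiao}, every such report is itself a possible type. A \emph{profile} $a$ lists the reports $a_i=(v_i,r_i)$ of the agents who attend.

The \emph{spreading graph} has an edge from $i$ to $j$ whenever $j\in r_i$, where $i$ may be the seller. An attending agent is \emph{activated} if she can be reached from $s$ through attending agents. Bids have no effect on activation, and an agent's invitations have no effect on her own activation.

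\begin{defn}[\textbf{Mechanism}]
A mechanism reads the reports of the activated agents and gives the item to one of them, the \emph{winner}. We put $\pi_i(a)=1$ if $i$ wins and $\pi_i(a)=0$ otherwise. Agent $i$ pays $m_i(a)\in\mathbb R$, and agents who are not activated are never charged. The \emph{revenue} is $\sum_i m_i(a)$.
\end{defn}

If the true valuation of $i$ is $t$, her utility is $\pi_i(a)t-m_i(a)$. In particular, a loser's utility does not depend on her valuation. We write
\[
U_i(a):=\pi_i(a)v_i-m_i(a)
\]
for her utility when her report is her true type. Let $H(a)$ be the highest bid of an activated agent, or $0$ if there is none.

\begin{defn}[\textbf{Efficiency, Rationality, and Budget Balance}]
A mechanism is \emph{efficient} if at every profile $a$ the winner bids $H(a)$. It is \emph{IR} if $U_i(a)\ge0$ for every $a$ and every activated $i$. It is \emph{WBB} if its revenue is never negative.
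\end{defn}

\begin{defn}[\textbf{Incentive Compatibility}]
A mechanism is \emph{IC} if
\begin{equation}\label{eq:ic}
U_i(a)\ \ge\ \pi_i(b)\,v_i-m_i(b)
\end{equation}
whenever $i$ is activated in $a$ and $b$ arises from $a$ by changing her report to some $(y,q)$ with $y\ge 0$ and $q\subseteq r_i$. It is \emph{WIC} if \eqref{eq:ic} holds for all such changes with $y\le v_i$.
\end{defn}

The option of staying away from the auction is accounted for by IR, so we do not list it among the deviations in \eqref{eq:ic}.

\section{Rewards and Efficiency}

Let $a_{-[i]}$ be the profile $a$ with agent $i$ absent, and let $h_i:=H(a_{-[i]})$. This number does not depend on the report of $i$. If $i$ attends but invites nobody, no path passes through her, so her competitors are exactly the agents activated in $a_{-[i]}$.

\begin{defn}[\textbf{Reward} \cite{xiao}]
The \emph{reward} of agent $i$ at $a$ is $rwd_i:=H(a)-h_i$.
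\end{defn}

An agent who is not activated has reward $0$ and is not charged. The bounds below are trivial for her, so we consider only activated agents from now on.

\begin{theo}[{\cite[Theorem~1]{xiao}}]\label{th:ic}
Let a single-unit network auction be efficient, IR, and IC. Then $U_i(a)\ge rwd_i$ for every profile $a$ and every agent $i$. Equivalently:
\begin{enumerate}
\item[(a)] the winner $w$, who is a highest bidder, pays at most $H(a_{-[w]})$;
\item[(b)] every other agent $j$ has utility at least $rwd_j$.
\end{enumerate}
\end{theo}

\begin{proof}
Fix the reports of the other agents, and write $U$ and $m$ for $U_i$ and $m_i$ as functions of the report of $i$. Let $\varepsilon>0$ and $x=\max\{v_i,\,H(a)-\varepsilon\}$. Then
\begin{equation}\label{eq:chain}
U(v_i,r_i)\ \ge\ U(x,r_i)\ \ge\ x-m(h_i+\varepsilon,\emptyset)\ \ge\ x-(h_i+\varepsilon).
\end{equation}
The first step is IC for the type $(v_i,r_i)$: if $x\ne v_i$, then $v_i<x<H(a)$, so the report $(x,r_i)$ loses and is worth the same to both types. The report $(h_i+\varepsilon,\emptyset)$ wins by efficiency, so the second step is IC for the type $(x,r_i)$, and the third is IR for the type $(h_i+\varepsilon,\emptyset)$. The last expression is at least $rwd_i-2\varepsilon$, and $\varepsilon$ is arbitrary. Thus $U_i(a)\ge rwd_i$. For a loser this is (b). For the winner it is (a), since $v_w=H(a)$.
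\end{proof}

Neither (a) nor (b) involves a true valuation, so both hold whether or not the reports in $a$ are truthful.

\begin{example}\em
Take the path $s\to1\to2$ with bids $0$ and $1$, as in \cite{xiao}. Agent $1$ must receive as much as she would with valuation $1-\varepsilon$. With that valuation she could shut out agent $2$ and buy the item for at most $\varepsilon$. Hence she receives at least $1$. Agent $2$ pays at most $0$ by (a), so the revenue is at most $-1$. This recovers the fact that no mechanism is efficient, IR, IC, and WBB on all networks \cite{takanashi,li20,xiao}.
\end{example}

The bound is attained by the network version of VCG \cite{lee,li17}.

\begin{quote}
\textbf{The VCG Mechanism:}\\
A highest bidder wins, and each agent $i$ pays $\pi_i(a)v_i-rwd_i$.
\end{quote}

\begin{corollary}[\cite{li20,xiao}]\label{cor:vcg}
The VCG mechanism is efficient, IR, and IC. At every profile, it has the largest revenue among such mechanisms.
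\end{corollary}

\begin{proof}
It is efficient, and $U_i(a)=H(a)-h_i\ge0$. After a deviation, agent $i$ gets $v_i-h_i$ if she wins and $v_j-h_i$ if another agent $j$ wins. That agent is also activated in $a$, so neither value exceeds $H(a)-h_i$. Finally, an efficient mechanism collects $H(a)-\sum_iU_i(a)$ from the activated agents, and VCG minimizes each $U_i(a)$ by Theorem~\ref{th:ic}.
\end{proof}

\section{Weak Incentive Compatibility}

Under WIC, a bid can no longer be raised in the first step of \eqref{eq:chain}. The other two steps still give a bound.

\begin{defn}[\textbf{Participation Reward} \cite{xiao}]
The \emph{participation reward} of agent $i$ is the rise in the highest bid when she joins $a_{-[i]}$ with bid $v_i$ and invites nobody. That is, $prwd_i:=\max\{v_i-h_i,\,0\}$.
\end{defn}

\begin{theo}[{\cite[Theorem~2]{xiao}}]\label{th:wic}
Let a single-unit network auction be efficient, IR, and WIC. Then at every profile $a$:
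\begin{enumerate}
\item[(a)] the winner $w$, who is a highest bidder, pays at most $H(a_{-[w]})$;
\item[(b)] every other agent $j$ has utility at least $prwd_j$.
\end{enumerate}
\end{theo}

\begin{proof}
As $v_w\ge h_w$, both parts say that $U_i(a)\ge prwd_i$. If $v_i\le h_i$, this is IR. Otherwise, use the last two steps of \eqref{eq:chain} with $x=v_i$ and $0<\varepsilon\le v_i-h_i$. The deviation does not raise the bid, so WIC suffices. We get $U_i(a)\ge v_i-h_i-\varepsilon$ and let $\varepsilon\to0$.
\end{proof}

The seller can afford these smaller rewards. Xiao et al.\ show this by proving that the agents with positive participation rewards form a chain of cut vertices, and telescoping along the chain. It is enough to apply their comparison to two agents at a time, which requires no such structure.

\begin{lemma}[{\cite[Lemma~4]{xiao}}]\label{lem:sum}
At every profile $a$, we have $\sum_i prwd_i\le H(a)$.
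\end{lemma}

\begin{proof}
The number $prwd_i$ is the length of the possibly empty interval $(h_i,v_i]\subseteq(0,H(a)]$. Take distinct agents $i$ and $j$, with $i$ no farther from $s$ than $j$. A shortest path from $s$ to $i$ avoids $j$, so $v_i\le h_j$. Hence the intervals are pairwise disjoint.
\end{proof}

\begin{quote}
\textbf{The Participation VCG Mechanism (PVCG)} \cite{xiao}:\\
A highest bidder wins, and each agent $i$ pays $\pi_i(a)v_i-prwd_i$.
\end{quote}

\begin{theo}[{\cite[Theorem~3 and Corollary~3]{xiao}}]\label{th:pvcg}
PVCG satisfies efficiency, IR, WIC, and WBB. At every profile, it has the largest revenue among efficient, IR, and WIC mechanisms.
\end{theo}

\begin{proof}
It is efficient, and $U_i(a)=prwd_i\ge0$. Lemma~\ref{lem:sum} gives WBB. Suppose that $i$ reports $(y,q)$ with $y\le v_i$. If she wins, then $y\ge h_i$ and she gets $v_i-h_i$. If she loses, she gets $\max\{y-h_i,0\}$. Neither value exceeds $\max\{v_i-h_i,0\}$, which proves WIC. By Theorem~\ref{th:wic}, PVCG minimizes each $U_i(a)$, and so it maximizes the revenue.
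\end{proof}

\section{Necessity of the Three Inequalities}

Fix an efficient allocation policy. Each instance of $U_i(a)\ge0$ or of \eqref{eq:ic} is then a linear \emph{constraint} on the payments. We single out three disjoint families: the IR constraints, the \emph{overbidding} constraints (\eqref{eq:ic} with $y>v_i$), and the \emph{underbidding} constraints (\eqref{eq:ic} with $y<v_i$).

Theorem~\ref{th:ic} gives a better bound than Theorem~\ref{th:wic} exactly when $rwd_i>prwd_i$, that is, when $rwd_i>0$ and $v_i<H(a)$. In this case, for small $\varepsilon$, the three steps of \eqref{eq:chain} are an overbidding constraint, an underbidding constraint, and an IR constraint. Together they give $U_i(a)\ge rwd_i-2\varepsilon>prwd_i$.

\begin{theo}\label{th:min}
Fix an efficient allocation policy, a profile $a$, and an agent $i$ with $rwd_i>prwd_i$. Every set of IR and IC constraints that implies $U_i(a)>prwd_i$ contains a member of each of the three families.
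\end{theo}

\begin{proof}
For each family, we give payments that satisfy all constraints outside it and have $U_i(a)\le prwd_i$.

For overbidding, take the PVCG payments and apply Theorem~\ref{th:pvcg}.

For underbidding, charge the winner her bid and the losers nothing. Every truthful report yields utility $0$, and a bid at or above the valuation yields at most $0$.

For IR, take the VCG payments and charge $i$ an extra fixed fee $c$ whenever she is activated. The fee cancels in \eqref{eq:ic}, so IC holds by Corollary~\ref{cor:vcg}. For large $c$ we have $U_i(a)\le0$.
\end{proof}

\section{Discussions}

The reward theorem follows from three constraints and a limit, and in general the number three cannot be lowered. The use of bids arbitrarily close to a threshold is also essential. Suppose that valuations and bids are integers, two agents are both adjacent to the seller, and ties go to agent $2$. Charge agent $1$ the price $v_2+1$ when she wins, charge agent $2$ the price $v_1$ when she wins, and charge the loser nothing. This mechanism is efficient, IR, and IC, yet it violates Theorem~\ref{th:ic}(a).

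We have treated only efficient mechanisms. The results of \cite{xiao} on inefficient mechanisms and on false-name attacks are separate statements and are not reproved here.

\end{document}
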